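# Influence Maximization under Weighted Cascade: Beyond the $1/\epsilon^2$ Sampling Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *influence maximization (IM)* problem seeks $k$ seeds that activate the most nodes, in expectation, in a network with $n$ nodes and $m$ edges. Under the *weighted cascade (WC)* model, Guo, Wang, Wei, Lin and Tang find a $(1-1/e-\epsilon)$-approximate solution with probability $1-1/n$ in $O(kn\log n/\epsilon^2)$ expected time. Recent work removes the factor $k$ and takes $O((m+n)\log n/\epsilon^3)$ time.

We present SLIM, which gives the same guarantee for every $k$ in $\tilde O(m+n/\epsilon^{5/3})$ expected time. The bound holds under the WC model on every directed graph. More generally, it holds under the independent cascade (IC) model when the incoming probabilities of each node sum to at most 1 and each probability is either 1 or bounded away from 1. On these networks, SLIM also attains the exact ratio $1-1/e$ in $\tilde O(m+n^{11/6})$ expected time. The main idea is that sampling noise can be large only when the approximation guarantee has slack that pays for it.

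**Additional Key Words and Phrases:** Influence Maximization; Sampling; Variance Reduction

## 1 INTRODUCTION

A product or an opinion spreads through a social network when its adopters persuade their friends. The influence maximization problem asks which $k$ users should start such a cascade so that it reaches as many users as possible.

Kempe et al. [10] prove that IM is NP-hard and give a greedy $(1-1/e-\epsilon)$-approximation. Borgs et al. [1] introduce random *reverse reachable (RR)* sets, which lead to $O(k(m+n)\log n/\epsilon^2)$ running time [17, 18]. Guo et al. [5] generate RR sets by subset sampling. Their main theorem bounds the time by $O(k\,\theta(m/n)\,n\log n/\epsilon^2)$ when each node $v$ has total incoming probability at most $\theta(d_{in}(v))$, for a concave function $\theta$. Its principal case is the WC model, where $\theta=1$. In 2026, Seddighin [14] and Zhang [20] removed the factor $k$ for general IC networks. Zhang's bound is $O((m+n)\log n/\epsilon^3)$.

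To our knowledge, all earlier bounds grow at least as $1/\epsilon^2$, which is the cost of estimating an influence to relative error $\epsilon$ by plain sampling. We show that this cost is avoidable under the WC model. Our algorithm runs in expected time
$$\tilde O\big(m+n\cdot\min\{1/\epsilon,\ k,\ n/k\}^{5/3}\big).$$

The algorithm maximizes a concave relaxation with stochastic gradients, each computed in $\tilde O(n)$ time. The ratio $1-1/e$ is tight for this relaxation only if the optimal seeds rarely share an RR set. Under the WC model, we show that the RR sets covered by the optimum must then be shallow on average. Shallow RR sets can be sampled at a high rate, by reverse search or by forward propagation. A relative slack $\beta\le1$ in the guarantee thus comes with relative variance $\tilde O(\beta^{1/3})$, and this yields the exponent $5/3$.

The exponent $5/3$ is proved for the networks of Definition 2, which include all WC networks. For other IC networks we obtain, as a by-product, a bound free of $k$ with exponent 2. Compared with [5], our bounds have more logarithmic factors and an additive preprocessing term $m$. We do not treat the linear threshold model, and we report no experiments.

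Section 2 gives the preliminaries. Section 3 presents SLIM and the main theorem. Sections 4–6 construct and analyze its subroutines. Section 7 treats the general IC model, and Section 8 credits further related work.

## 2 PRELIMINARIES

### 2.1 Problem Definition

Let $G=(V,E)$ be a directed graph with a probability $p(u,v)$ on each edge. In a *realization* of the IC model, each edge is *live* independently with its probability. A seed set $S$ activates the nodes that it reaches along live edges. Its *influence* $I(S)$ is the expected number of these nodes. The function $I$ is monotone and submodular [10]. We write $I(S\mid B)=I(S\cup B)-I(B)$.

**Definition 1 (Influence Maximization).** Given $G$ and $1\le k\le n$, find a size-$k$ set of maximum influence. We fix an optimal set $S^o$, with indicator vector $x^o$ and influence $OPT$.

**Definition 2 (Normalized Network).** Fix a constant $p_0\in(0,1)$. A network is *normalized* if $\sum_u p(u,v)\le1$ for every $v$, and no edge probability lies strictly between $p_0$ and 1.

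The WC model sets $p(u,v)=1/d_{in}(v)$, so it is normalized with $p_0=1/2$.

**Contraction.** Delete loops and edges of probability 0. In a normalized network, an edge of probability 1 is the only edge entering its head. Each weakly connected component formed by such edges therefore has a node that surely activates the component, and any edge from outside enters at that node. Contract each component into one node $v$, whose weight $c(v)\ge1$ is the size of the component. Delete the new loops, and merge parallel edges into an edge that is live when one of them is.

This takes $O(m+n)$ time. The problem is unchanged if influence now counts weight. The total weight is $n$, and every node satisfies
$$\sum_u p(u,v)\le1,\qquad \prod_u(1-p(u,v))\ge\gamma:=(1-p_0)^{1/p_0}.\tag{1}$$
The second bound holds because $1-p\ge\gamma^{p}$ for $p\le p_0$. Until Section 7, $G$ denotes the contracted network. We assume $|V|>k$, since otherwise we can select every node. A *subnetwork* is an induced subgraph with the same probabilities and weights, and it also satisfies (1).

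**Conventions.** As in [5], arithmetic and random number generation take unit time. We assume that $n$ exceeds a constant, and set $L=\lceil C\ln n\rceil$ for a large constant $C$. Hidden constants may depend on $\gamma$, and $\tilde O$ hides powers of $\log n$. An event holds *w.h.p.* if it fails with probability at most $n^{-C'}$, where $C'$ grows with $C$.

All running times and estimators below have fourth moments bounded by a fixed polynomial in $n$. By Cauchy–Schwarz, failure events contribute at most $n^{-10}$ to any mean or variance. We omit such terms when other terms dominate them.

We use *Harris's inequality* [7]: two increasing functions of a realization have nonnegative covariance. The same holds for two decreasing functions, and the sign is reversed when one function increases and the other decreases.

Table 1. Frequently used notations.

| Notation | Description |
|---|---|
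| $R$, $F_r$, $\mathrm{ht}$ | an RR set, its $r$-th level, and its number of levels |
| $\mu_H[f]$ | weighted sum, over targets in $H$, of the expectation of $f$ |
| $B$ | the sentinel set |
| $\tau,\lambda$ | scales within polylogarithmic factors of $OPT/k$ |
| $z,\ j$ | $\sum_{v\in R}x_v$, and the size of $R\cap S^o$ |
| $s(x)$ | the slack at a fractional solution $x$ |

### 2.2 Existing Solutions

**TIM and IMM** [17, 18] draw enough RR sets to estimate the influence of every size-$k$ set, and then run greedy maximum coverage. The union bound costs a factor $k$, and the accuracy costs $1/\epsilon^2$.

**SUBSIM and HIST** [5] make each RR set cheaper. SUBSIM skips edges that are not live. HIST first chooses a *sentinel set* and stops every later search that meets it.

**Budget-independent solutions.** Zhang [20] uses $O(\epsilon k)$ random sentinels to bound the search cost. Seddighin [14] runs greedy in phases, with fresh samples in each phase. Our sentinel selection in Section 4.1 uses both ideas.

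### 2.3 RR Set Generation

In a realization of a subnetwork $H$, let $d(u,t)$ be the live distance from $u$ to $t$. The RR set $R_H(t)$ of a *target* $t$ consists of the nodes with finite distance to $t$. We set $R_H(t)=\emptyset$ if $t\notin H$. The *levels* of the RR set are $F_r=\{u:d(u,t)=r\}$, and its *height* $\mathrm{ht}$ is the number of nonempty levels.

Let $H_r$ be $H$ with $F_0,\dots,F_{r-1}$ deleted. When reverse breadth-first search has found $F_0,\dots,F_r$, the edges of $H_r$ are still unrevealed. These definitions also apply to a search started from a set of nodes.

For a function $f$ of the search, define
$$\mu_H[f]=\sum_{t\in H}c(t)\,\mathbb E[f(R_H(t))].$$
An event stands for its indicator, and $\mu_H[f;\mathcal E]$ means $\mu_H[f\mathbf 1_{\mathcal E}]$. Thus $I_H(S)=\mu_H[R\cap S\ne\emptyset]$. We omit the subscript when $H=G$.

**Lemma 1 ([2]).** *After $O(h)$ preprocessing, a subset of $h$ items that contains item $i$ independently with probability $p_i$ can be drawn in $O(1+\sum_ip_i)$ expected time.*

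A search therefore spends $O(1)$ expected time per dequeued node. A *sample of rate $\rho$* contains, for each target $t$, a Poisson number of independent RR sets with mean $\rho c(t)$. The sum of $f/\rho$ over the sample has mean $\mu_H[f]$ and variance $\mu_H[f^2]/\rho$.

A search *stopped at $B$* ends when it dequeues a node of $B$. Let $\mathrm{cost}(B)$ be $\mu_H$ applied to the number of nodes dequeued. A stopped sample takes $O(n+\rho\,\mathrm{cost}(B))$ expected time.

## 3 SLIM

This section presents SLIM (SLack-based Influence Maximization). Section 3.1 describes the algorithm, Section 3.2 derives its bound, and Section 3.3 supplies two deferred proofs.

### 3.1 A New Seed Selection Scheme

**Sentinels.** We first select the seeds of unusually large influence. Section 4.1 proves the following lemma.

**Lemma 2.** *Given a subnetwork $H$ and $\xi\ge1$, the procedure $\mathrm{Sentinel}(H,\xi)$ takes $\tilde O(n)$ expected time and returns a set $B$ with $\mathbb E\,\mathrm{cost}(B)=\tilde O(n\xi)$. W.h.p., $I_H(B)\ge\xi|B|$ and $I_H(v\mid B)\le5L\xi$ for all $v$.*

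To estimate $OPT/k$, run $\mathrm{Sentinel}(G,\xi)$ for $\xi=1,2,4,\dots$. Each time, estimate $I(B)$ from a stopped sample of rate $L/\xi$. Stop when the estimate is at most $2k\xi$, and set $\tau=9L\xi$.

By Chernoff bounds, w.h.p. $I(B)\le4k\xi$ when we stop. Hence $OPT\le I(B)+5Lk\xi\le k\tau$. Submodularity gives $I(B)\le\max\{1,|B|/k\}OPT$. Once $\xi>OPT/k$, this forces $|B|<k$ and $I(B)<k\xi$, so w.h.p. we stop with $\xi\le2\,OPT/k$.

Now let $B=\mathrm{Sentinel}(G,20\tau)$ and $\lambda=2000L^2\tau$. W.h.p., $|B|<k$ and
$$OPT\le k\tau\le18L\cdot OPT,\qquad I(B)\ge20\tau|B|,\qquad I(v\mid B)\le100L\tau\le\lambda\ \text{ for all }v.\tag{2}$$
We condition on a choice of $\tau$ and $B$ with these properties.

**Relaxation.** Let $\mathcal X=\{x\in\mathbb R_{\ge0}^V:\sum_vx_v=k\}$. For an RR set $R$, write $z=\sum_{v\in R}x_v$ and $j=|R\cap S^o|$. Define
$$\mu^B[f]=\mu[f;R\cap B=\emptyset],\qquad \nu[f]=\mu^B[f]-\gamma\sum_{v\notin B}f(\{v\}),\qquad \Phi(x)=\nu[1-e^{-z}].$$
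By (1), $R(v)=\{v\}$ with probability at least $\gamma$, so $\nu$ is a nonnegative measure. Hence $\Phi$ is concave, and $\nabla_v\Phi(x)=\nu[e^{-z};v\in R]$ lies in $[0,\lambda]$.

The procedure $\mathrm{Round}(x)$ adds to $B$ the results of $k-|B|$ independent draws from the distribution $x/k$. It then pads the set to exactly $k$ nodes.

**Algorithm 1: SLIM** (the parameters $\epsilon_0,\eta,N$ are set in Section 3.2)

1. Compute $\tau$, $B$ and $\lambda$. Let $x^1$ be the uniform vector in $\mathcal X$.
2. For $i=1,\dots,N$:
   - Draw independent estimates $g,g'$ of $\nabla\Phi(x^i)$ by Algorithm 3.
   - Clip each coordinate of $\eta g/\lambda$ and $\eta g'/\lambda$ to $[-1/6,1/6]$, obtaining $y$ and $y'$.
   - Set $a_v=y_v-2(y_v-y'_v)^2$. Let $x^{i+1}\in\mathcal X$ be proportional to $(x^i_ve^{a_v})_v$.
3. Draw $\lceil L/\epsilon_0\rceil$ independent candidates $\mathrm{Round}(x^i)$, each with a uniform $i\le N$.
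4. Draw a sample of rate $18L^2/(\epsilon_0^2k\tau)$, stopped at $B$. Return the candidate that covers the most sampled sets avoiding $B$.

### 3.2 Influence Maximization: A New Bound

Define the *slack* at $x$ by
$$s(x)=k+I(B)+\mu^B[b],\qquad b=b(z,j)=\begin{cases}1+je^{-z}&j\ge2,\\ 1&j=1\text{ and }z<1/2,\\ 0&\text{otherwise.}\end{cases}$$
The slack appears only in the analysis. The next lemma shows that it improves the guarantee.

**Lemma 3.** *For every $x\in\mathcal X$,*
$$\mathbb E\,I(\mathrm{Round}(x))\ge\Big(1-\frac1e+\frac1{100k}\Big)OPT+\frac{\gamma}{100}s(x)-\langle\nabla\Phi(x),x^o-x\rangle .$$

The slack also bounds the noise at the optimal seeds. This is our main technical lemma, proved in Section 6.

**Lemma 4.** *After $O(m+n)$ preprocessing, Algorithm 3 returns an unbiased estimate $g$ of $\nabla\Phi(x)$ in $\tilde O(n+\mathrm{cost}(B)/\lambda)$ expected time. For each $v$, $\mathrm{Var}(g_v)=\tilde O(\lambda^2)$ and w.h.p. $g_v\ge-L\lambda$. Moreover,*
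$$\sum_{o\in S^o}\mathrm{Var}(g_o)\le\tilde O(\lambda)\cdot\big(s(x)+(k\lambda)^{2/3}s(x)^{1/3}\big).\tag{3}$$

To first order in $\eta$, the update rule pays only for this noise.

**Lemma 5.** *Let $\eta\le1/(12L)$ and $N\le n^{10}$. Suppose that the estimates are unbiased, that $\mathrm{Var}(g_v)=\tilde O(\lambda^2)$, and that w.h.p. $g_v\ge-L\lambda$. Write $\mathrm{Var}_i$ for the variance given $x^i$. Then w.h.p.*
$$\frac1N\sum_i\langle\nabla\Phi(x^i),x^o-x^i\rangle\le\tilde O(k\lambda)\Big(\frac1{\eta N}+\eta^2\Big)+\frac{11\eta}{\lambda N}\sum_i\sum_{o\in S^o}\mathrm{Var}_i(g_o).$$

**Theorem 1.** *On every normalized network, for every $k$ and every $\epsilon\in[0,1)$, SLIM returns a $(1-1/e-\epsilon)$-approximate solution with probability at least $1-1/n$. Its expected running time, with $1/0=\infty$, is*
$$\tilde O\big(m+n\cdot\min\{1/\epsilon,\ k,\ n/k\}^{5/3}\big).$$

*Proof.* Set $\epsilon_0=\frac14\max\{\epsilon,\ \gamma/(200k),\ \gamma k/(200n)\}$. Let $P$ be the polylogarithmic factor in (3), and require $11\eta P\le\gamma/400$. Young's inequality gives, for every $s\ge0$,
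$$11\eta P\big(s+(k\lambda)^{2/3}s^{1/3}\big)\le\frac{\gamma}{200}s+\tilde O(\eta^{3/2})\,k\lambda .$$
Recall that $k\lambda=\tilde O(OPT)$. We can therefore choose $\eta=\epsilon_0^{2/3}/\mathrm{polylog}(n)$ and $N=\tilde O(\epsilon_0^{-5/3})$ so that the bound of Lemma 5 is at most
$$\epsilon_0OPT+\frac{\gamma}{200N}\sum_is(x^i).$$
Apply Lemma 3 and use $s(x)\ge k\ge(k/n)OPT$. W.h.p. over the iterations, a random candidate has expected influence at least
$$\Big(1-\frac1e+\frac1{100k}+\frac{\gamma k}{200n}-\epsilon_0\Big)OPT\ \ge\ \Big(1-\frac1e-\epsilon+3\epsilon_0\Big)OPT.$$

No candidate has influence above $OPT$. Hence, with probability at least $\epsilon_0$, a candidate falls short of its mean by at most $\epsilon_0OPT$. W.h.p. some candidate does so. The sample in Step 4 has rate at least $L/(\epsilon_0^2OPT)$, so w.h.p. it estimates $I(S\mid B)$ within $\epsilon_0OPT$ for every candidate $S$. The selection thus loses at most $2\epsilon_0OPT$ more, which proves the ratio.

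Steps 1–3 take $\tilde O(m+nN)$ expected time, because $\mathbb E\,\mathrm{cost}(B)=\tilde O(n\lambda)$. The sample in Step 4 takes $\tilde O(n+n/(k\epsilon_0^2))$ time. By (2), each node lies in $\tilde O(1/(k\epsilon_0^2))$ of its sets avoiding $B$, in expectation. With inverted lists, all candidates are then evaluated in $\tilde O(k/\epsilon_0+\epsilon_0^{-3})$ time. Since $1/\epsilon_0=O(\min\{k,\sqrt n\})$, Step 4 takes $\tilde O(n/\epsilon_0)$ time in total. ∎

Two cases are of particular interest.

- **Case 1: WC model.** The time is $\tilde O(m+n/\epsilon^{5/3})$. Apart from preprocessing and logarithms, this improves on [5] by a factor $k/\epsilon^{1/3}$ and on [20] by a factor $(1+m/n)/\epsilon^{4/3}$.
- **Case 2: $\epsilon=0$.** Since $\min\{k,n/k\}\le\sqrt n$, normalized networks admit the exact ratio $1-1/e$ in $\tilde O(m+n^{11/6})$ time.

### 3.3 Theoretical Analysis

**Proof of Lemma 3.** Let $\alpha=1-1/e+1/(100k)\le0.65$ and $\psi=1-(1-z/k)^k+e^{-z}(j-z)$. We first show that
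$$\psi\ge\alpha\mathbf 1_{j\ge1}+b/100.\tag{4}$$
Since $(1-z/k)^k\le e^{-z-z^2/(2k)}$,
$$\psi\ge1+e^{-z}(j-z-1)+e^{-z}\big(1-e^{-z^2/(2k)}\big).$$

- If $j=0$, the right side is nonnegative.
- If $j=1$ and $z\notin[1/2,2]$, it is at least $1-ze^{-z}\ge1-1/e+0.06$.
- If $j=1$ and $z\in[1/2,2]$, it is at least $1-1/e+e^{-2}/(9k)\ge\alpha$, and $b=0$.
- If $j\ge2$, minimizing over $z$ gives $e^{-z}(3j/4-z-1)\ge-e^{-3j/4}$. So $\psi\ge1-e^{-3/2}+je^{-z}/4$.

This proves (4). Let $W=\nu[1-(1-z/k)^k]\le OPT$. Integrating (4) against $\nu$ gives
$$W+\langle\nabla\Phi(x),x^o-x\rangle\ge\alpha\big(OPT-I(B)-\gamma k\big)+\big(\mu^B[b]-\gamma k\big)/100.\tag{5}$$

A size-$k$ set $S\supseteq B$ satisfies $I(S)=I(B)+\gamma(k-|B|)+\nu[R\cap S\ne\emptyset]$. The probability of covering an RR set is concave in the number of draws. Therefore
$$\mathbb E\,I(\mathrm{Round}(x))\ge I(B)+(1-|B|/k)(\gamma k+W)\ge0.9\,I(B)+\gamma k+W,$$
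where we used $|B|(\gamma+W/k)\le2\tau|B|\le I(B)/10$. Substituting (5) leaves a surplus of at least $0.25\,I(B)+0.34\gamma k+\mu^B[b]/100$, which is at least $\gamma s(x)/100$. ∎

**Proof of Lemma 5.** Fix an iteration and condition on its point $x$. Write $\nabla=\nabla\Phi(x)$, and set
$$\bar\nabla=\langle x,\nabla\rangle/k,\quad Q=\sum_vx_v(\nabla_v-\bar\nabla)^2,\quad d_v=\frac{\eta\nabla_v}\lambda,\quad \bar d=\frac{\eta\bar\nabla}\lambda,\quad U_v=\frac{\eta^2\,\mathrm{Var}(g_v)}{\lambda^2}.$$

Clipping is 1-Lipschitz, so $\sigma^2:=\mathrm{Var}(y_v)\le U_v$. Clipping from below occurs only on a failure event, so $\mathbb Ey_v\le d_v+n^{-10}$. Since $d_v\le1/12$ and $\max\{r-1/12,0\}\le3r^2$ for all $r$, we also have $\mathbb Ey_v\ge d_v-3U_v$.

Let $w=a_v-\mathbb Ey_v$. Then $|w|\le1$, $\mathbb Ew=-4\sigma^2$, and $\mathbb Ew^2\le2\sigma^2+8\,\mathbb E(y_v-y_v')^4\le4\sigma^2$. The inequality $e^r\le1+r+r^2$ for $|r|\le1$ yields
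$$\mathbb Ee^{a_v}\le e^{d_v+n^{-10}},\qquad \mathbb Ee^{-a_v}\le e^{-d_v+11U_v}.$$
For the normalizer $Z=\sum_vx_ve^{a_v}/k$, the same inequality gives $\mathbb EZ\le\exp\big(n^{-10}+\bar d+\eta^2Q/(k\lambda^2)\big)$.

Divide $Z$ and each $e^{-a_v}$ by these upper bounds on their means, and multiply over the iterations. Each product has mean at most 1, so w.h.p. all the products are at most $e^L$. Also, $x_v^{N+1}\le k$ implies $\sum_ia_{i,v}\le\ln n+\sum_i\ln Z_i$. Together these give, for all $v$,
$$\sum_i(d_{i,v}-\bar d_i)\le O(L)+\sum_i\Big(11U_{i,v}+\frac{\eta^2Q_i}{k\lambda^2}\Big).$$
Hence, for every $u\in\mathcal X$,
$$\frac1N\sum_i\langle\nabla\Phi(x^i),u-x^i\rangle\le O\Big(\frac{k\lambda L}{\eta N}\Big)+\frac\eta{\lambda N}\sum_i\Big(11\sum_vu_v\mathrm{Var}_i(g_v)+Q_i\Big).\tag{6}$$

It remains to bound the $Q_i$. Let $x^*$ maximize $\Phi$ on $\mathcal X$, and let $\delta_v=x_v(\nabla_v-\bar\nabla)/(2\lambda)$. Then $x+\delta\in\mathcal X$, $|\delta_v|\le x_v/2$, and $\langle\nabla,\delta\rangle=Q/(2\lambda)$. By Cauchy–Schwarz, the second derivative of $\Phi$ on the segment from $x$ to $x+\delta$ has absolute value at most
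$$\nu\Big[ze^{-z/2}\sum_{v\in R}\delta_v^2/x_v\Big]\le\lambda\sum_v\delta_v^2/x_v=\frac{Q}{4\lambda}.$$
Thus $Q\le3\lambda(\Phi(x^*)-\Phi(x))\le3\lambda\langle\nabla,x^*-x\rangle$.

Apply (6) with $u=x^*$, using $Q_i\le k\lambda^2$ on its right side. This gives $\frac1N\sum_iQ_i\le\tilde O(k\lambda^2)(1/(\eta N)+\eta)$. Substituting this into (6) with $u=x^o$ proves the lemma. ∎

## 4 HIGHLY INFLUENTIAL NODES

This section first constructs the sentinel set. It then uses sentinels to delete a small part of the network, so that no remaining node has large influence.

### 4.1 Sentinel Set Selection

For $q\in(0,1]$, define
$$K(q)=\mu_H\big[(1-(1-q)^{|R|})/q\big].$$
Suppose that $Z$ contains each node independently with probability $q$. Then $\mathbb E\,\mathrm{cost}(Z)=K(q)$ and $\mathbb E\,I_H(Z)=qK(q)$. We estimate $K(q)$ by counting the dequeued nodes in searches that halt with probability $q$ at each node.

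**Algorithm 2: Sentinel$(H,\xi)$**

1. For $q=1/2,1/4,\dots$, down to the first $q\le1/n$, estimate $K(q)$ at rate $1/\xi$. Stop as soon as an estimate reaches $20Ln\xi$, and draw $Z$ with that $q$. If this never happens, set $Z=\emptyset$.
2. Set $B_0=Z$ and $\delta=1/(10L)$. For $i=1,\dots,L$:
   - Draw a fresh sample of rate $3L/(\delta^2\xi)$, stopped at $B_{i-1}$.
   - Scan the nodes once. Select a node if its estimated marginal influence, given all nodes selected so far, is at least $4i\xi$.
   - Let $A_i$ be the newly selected nodes, and set $B_i=B_{i-1}\cup A_i$.
3. Return $B=B_L$.

**Proof of Lemma 2.** *Running time.* We have $K(1)\le n$ and $K(q/2)\le2K(q)$, and one search dequeues at most $n$ nodes. By Chernoff bounds, w.h.p. Step 1 continues only when $K(q)\le40Ln\xi$, and stops only when $K(q)\ge10Ln\xi$. If it never stops, then $\mathrm{cost}(\emptyset)=\mu_H[|R|]\le2K(q)$ for the last $q$.

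Thus every tested $K(q)$, and also $\mathbb E\,\mathrm{cost}(Z)$, is $O(Ln\xi)$. Adding sentinels only lowers the cost. With inverted lists, a scan takes time linear in $n$ and the sample size. The time and cost bounds follow.

*Marginal influence.* In round $i$, let $M=I_H(T\mid B_{i-1}\cup T')$ for node sets $T,T'$, and let $\hat M$ be its estimate. Put $r=|T|+|T'|$. By Bernstein's inequality,
$$|\hat M-M|\le\delta(M+\xi r)$$
fails with probability at most $2e^{-Lr}$. There are at most $(2n)^r$ pairs for each $r\ge1$, so w.h.p. the bound holds for all pairs.

The scan ensures that $A_i$ has estimated gain at least $4i\xi|A_i|$. Afterwards, every set $T$ has estimated gain at most $4i\xi|T|$. Since $\delta(4i+2)\le1$, we obtain
$$I_H(A_i\mid B_{i-1})\ge(4i-1)\xi|A_i|,\qquad I_H(T\mid B_i)\le(4i+1)\xi|T|+\xi|A_i|.\tag{7}$$
Taking $T=A_{i+1}$ gives $|A_{i+1}|\le|A_i|/2$. Hence $A_L=\emptyset$, and (7) gives $I_H(v\mid B)\le5L\xi$.

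*Size.* Summing the first part of (7) gives $I_H(B)\ge3\xi|B\setminus Z|$. Suppose that Step 1 stopped at $q$, and let $Z'$ be an independent copy of $Z$. Then
$$10Ln\xi q\le\mathbb E\,I_H(Z')\le I_H(B)+5L\xi qn.$$
Since $qn\ge1/2$, w.h.p. $|Z|\le2Lqn$, and so $I_H(B)\ge2.5\,\xi|Z|$. The two size bounds give $|B|\le(1/3+2/5)I_H(B)/\xi$. ∎

### 4.2 Pruning

Call a subnetwork $H$ *light* if $I_H(v)\le\lambda$ for all $v$. Subnetworks of a light network are light.

The procedure $\mathrm{Prune}$ simulates one cascade from $B$ and deletes the activated nodes, leaving $G_0$. For $i=1,\dots,L$, it computes $T_i=\mathrm{Sentinel}(G_{i-1},200L\tau)$, simulates a fresh cascade from $T_i$ in $G_{i-1}$, and deletes the activated nodes to obtain $G_i$. It returns $H=G_L$. A whole realization takes $O(n)$ expected time to draw, so $\mathrm{Prune}$ takes $\tilde O(n)$ expected time.

**Lemma 6.** *W.h.p., $H$ is light. Let $f\ge0$ be a fixed function of node sets with $f(\emptyset)=0$. Then:*

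*(a) for every target $t$, $\ \mathbb Ef(R_H(t))\le\mathbb E[f(R(t));R(t)\cap B=\emptyset]$;*

*(b) if $f\le1$, then $\mu[f]-\mathbb E\,\mu_H[f]\le3L\cdot I(B)+1$.*

*Proof.* Let $X$ be the set activated by $T$ in a subnetwork $G'$. No live edge leaves $X$. Given $X$, the edges of $G'-X$ keep their original distribution. Also, $t\notin X$ exactly when $R_{G'}(t)$ avoids $T$. Therefore
$$\mathbb Ef(R_{G'-X}(t))=\mathbb E[f(R_{G'}(t));R_{G'}(t)\cap T=\emptyset].\tag{8}$$
Applying (8) to each deletion proves (a).

By (8) and Lemma 2, the conditional mean of $I_{G_i}(v)$ is $I_{G_{i-1}}(v\mid T_i)\le\lambda/2$. So each round leaves $I_{G_i}(v)>\lambda$ with probability at most $1/2$. Deletion never increases influence, and a union bound shows that $H$ is light w.h.p.

By (2) and Lemma 2,
$$I_{G_{i-1}}(T_i)\le I(B)+100L\tau|T_i|\le I(B)+I_{G_{i-1}}(T_i)/2.$$
Each round thus deletes expected weight at most $2I(B)$, apart from failure events. By (a), $\mu-\mathbb E\mu_H$ is a nonnegative measure. Its total mass is the expected deleted weight, which proves (b). ∎

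## 5 RR SETS IN LIGHT NETWORKS

This section bounds the heights of the RR sets covered by $S^o$ in terms of the overlap between its seeds.

### 5.1 Height and Overlap

**Lemma 7.** *Let $H$ be light and let $\omega=\mu_H[j\ge2]$. Then*
$$\mu_H[\mathrm{ht};j\ge1]=\tilde O\big(\sqrt{\omega n\lambda}+(k\lambda)^{2/3}(n\lambda)^{1/3}\big).$$

The proof has two ingredients. Few searches survive for many levels, and a single seed rarely lies at the end of a long shortest path. If much of the optimum is collected along long paths, then several seeds must compete for the surviving searches. By Harris's inequality, those seeds must overlap.

### 5.2 Theoretical Analysis

We first give three lemmas that are used to prove Lemma 7.

**Lemma 8.** *The following hold in every subnetwork.*

*(a) A search from a set $F$ has $\mathbb E|F_r|\le|F|$ and $\Pr[F_r\ne\emptyset]\le|F|/(1+\gamma r)$.*

*(b) W.h.p., a search from one node has $|F_r|\le L(r+1)$ for all $r$.*

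*(c) If the subnetwork is light, w.h.p. every RR set has $\mathrm{ht}\le3L\lambda$ and $|R|\le3L^2\lambda\cdot\mathrm{ht}$.*

*Proof.* Let $X_w$ be the number of live edges entering $w$. Given the first $r+1$ levels, the variables $X_w$ for $w\in F_r$ are independent, and $|F_{r+1}|\le\sum_{w\in F_r}X_w$. By (1), $\mathbb EX_w\le1$ and $\Pr[X_w=0]\ge\gamma$. This gives the bound on $\mathbb E|F_r|$.

For $\pi\in[0,1]$ and an integer $X\ge0$, we have $1-(1-\pi)^X\le X\pi(1-\pi)+\pi^2\mathbf 1_{X\ge1}$. Hence $\mathbb E(1-\pi)^{X_w}\ge1-\pi+\gamma\pi^2$. Define $\pi_0=1$ and $\pi_{r+1}=\pi_r-\gamma\pi_r^2$. Induction on $r$, over all subnetworks and all starting sets, gives $\Pr[F_r=\emptyset]\ge(1-\pi_r)^{|F|}$. Since $1/\pi_{r+1}\ge1/\pi_r+\gamma$, part (a) follows.

For (b), use $\mathbb Ee^{yX_w}\le\exp(e^y-1)$ for $y\ge0$, and $e^{1/(r+1)}-1\le1/r$. They give
$$\mathbb Ee^{|F_r|/(r+1)}\le\mathbb Ee^{|F_{r-1}|/r}\le\dots\le e.$$
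Markov's inequality proves (b).

For (c), let $P(r)$ be the maximum, over light subnetworks and nodes $v$, of the probability that some node has finite distance at least $r$ from $v$. Since $v$ has influence at most $\lambda$, there is $r_0\le\lceil2\lambda\rceil$ such that the expected number of nodes at distance exactly $r_0$ from $v$ is at most $1/2$. Reveal the forward search up to that distance and delete the nearer nodes. A longer shortest path continues as a shortest path in the remaining light network. So $P(r+\lceil2\lambda\rceil)\le P(r)/2$. A union bound over $v$ bounds the height, and (b) then bounds $|R|$. ∎

**Lemma 9.** *In a subnetwork, let $a(u)$ be the probability that $u$ reaches a fixed set $F$. Then $\sum_ua(u)^2=O(|F|)$.*

*Proof.* Let $\phi(y)=-\ln(1-y)$. A node $u\notin F$ reaches $F$ exactly when, for some $w$, the edge $(u,w)$ is live and $w$ reaches $F$ without using $u$. These events are increasing, and the event for $w$ has probability at most $p(u,w)a(w)$. Harris's inequality gives
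$$\phi(a(u))\le\sum_w\phi\big(p(u,w)a(w)\big).\tag{9}$$
All terms are finite, because $p(u,w)\le1-\gamma$.

For $w\in F$, condition (1) gives $\sum_u\phi(p(u,w))\le\ln(1/\gamma)$. For $w\notin F$, expand $\phi(y)=\sum_{r\ge1}y^r/r$. Since $\sum_up(u,w)^r\le1$ for all $r$ and $\sum_up(u,w)^2\le1-\gamma$,
$$\sum_u\phi\big(p(u,w)a(w)\big)\le\phi(a(w))-\gamma a(w)^2/2.$$
Sum (9) over $u\notin F$ and cancel the terms $\phi(a(\cdot))$. This leaves $\frac\gamma2\sum_{w\notin F}a(w)^2\le|F|\ln(1/\gamma)$. The nodes of $F$ add $|F|$ to the sum of squares. ∎

**Lemma 10.** *Let $h(\ell)$ be the maximum of $\Pr[\ell\le d(o,t)<\infty]$ over light subnetworks and nodes $o,t$. Then $h(\ell)=O(\lambda/\ell^3)$ for all integers $\ell\ge1$.*

*Proof.* Fix a light $H$ and nodes $o,t$. Let $f(u)=\min\{h(\ell),\Pr[o\text{ reaches }u\text{ in }H]\}$. Lightness gives $\sum_uf(u)^2\le\lambda h(\ell)$.

Search from $t$, and fix $r$ with $\ell\le r<2\ell$. If $3\ell\le d(o,t)<\infty$, then some $u\in F_r$ has finite distance at least $\ell$ from $o$ in $H_r$. Given $F_0,\dots,F_r$, this has probability at most $\sum_{u\in F_r}f(u)$. Averaging over $r$ gives
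$$\Pr[3\ell\le d(o,t)<\infty]\le\frac1\ell\,\mathbb E\sum_{r=\ell}^{2\ell-1}\sum_{u\in F_r}f(u).$$
The nodes in the double sum are distinct, and they all reach $F_\ell$ in $H_\ell$. Given $F_0,\dots,F_\ell$, Lemma 9 and Cauchy–Schwarz bound its mean by $O\big(\sqrt{|F_\ell|\,\lambda h(\ell)}\big)$. By Lemma 8(a),
$$\mathbb E\sqrt{|F_\ell|}\le\sqrt{\mathbb E|F_\ell|\cdot\Pr[F_\ell\ne\emptyset]}=O(\ell^{-1/2}).$$
Thus $h(3\ell)=O\big(\sqrt{\lambda h(\ell)/\ell^3}\big)$.

Put $y(\ell)=\ell^3h(\ell)/\lambda$. Then $y(1)\le1$ and $y(3\ell)\le A\sqrt{y(\ell)}$ for a constant $A\ge1$. So $y\le A^2$ at every power of 3. Since $h$ is nonincreasing, the lemma follows. ∎

**Proof of Lemma 7.** Let $D$ be the index of the first level that meets $S^o$, with $D=\infty$ if $j=0$. We first show that
$$\mu_H[2\ell\le D<\infty]=O\big(\sqrt{\omega n/\ell}+n\lambda/\ell^3\big).\tag{10}$$

Condition on $F_0,\dots,F_\ell$. For each $o\in S^o$ that lies in $H_\ell$, let $\mathcal E_o$ be the event that its distance to $F_\ell$ in $H_\ell$ is finite and at least $\ell$. Each $\mathcal E_o$ has probability at most $|F_\ell|h(\ell)$. Let $q$ be the probability of their union, which contains the event $2\ell\le D<\infty$. Let $\omega'$ be the conditional probability that $j\ge2$.

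Suppose that $q>3|F_\ell|h(\ell)$. Add seeds to a group one at a time, until the union of their events has probability at least $q/3$. That probability is then at most $2q/3$, so the union for the remaining seeds also has probability at least $q/3$. For each of the two groups, reaching $F_\ell$ is an increasing event. Harris's inequality gives $\omega'\ge q^2/9$. In all cases, therefore,
$$q\le3|F_\ell|h(\ell)+3\sqrt{\omega'}\,\mathbf 1_{F_\ell\ne\emptyset}.$$
Integrate against $\mu_H$. Lemma 8(a) gives $\mu_H[|F_\ell|]\le n$ and $\mu_H[F_\ell\ne\emptyset]=O(n/\ell)$. Cauchy–Schwarz and Lemma 10 now prove (10).

Lightness also gives $\mu_H[D<\infty]\le\min\{k\lambda,n\}$. Combining this with (10),
$$\ell\,\mu_H[2\ell\le D<\infty]=O\big(\sqrt{\omega n\ell}+\min\{\ell k\lambda,\ n\lambda/\ell^2\}\big).$$
The last minimum is at most $(k\lambda)^{2/3}(n\lambda)^{1/3}$, and so is $\mu_H[D<\infty]$. By Lemma 8(c), only $\ell\le3L\lambda$ matters. Summing over powers of two shows that $\mu_H[D+1;D<\infty]$ satisfies the bound of the lemma.

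Finally, $D$ is a stopping time of the search. Given the levels up to $D$, Lemma 8(a) bounds the expected number of further levels by $O(|F_D|\log n)$. By Lemma 8(b), w.h.p. this is $\tilde O(D+1)$. ∎

## 6 GRADIENT ESTIMATION

We now prove Lemma 4. The estimator works accurately on a pruned network $H$, and corrects for the pruning with a small sample from $G$.

### 6.1 Reverse Search and Forward Propagation

Let $\kappa=k\lambda^2/n$. A *random budget* is an independent integer $T$ with $\Pr[T\ge r]=1/r$ for all $r\ge1$. To *credit* an RR set with an amount is to add that amount to $g_v$ for each of its nodes $v$.

**Algorithm 3: Gradient$(x)$**

1. Draw a fresh $H$ by $\mathrm{Prune}$. Initialize $g_v=-\gamma e^{-x_v}\mathbf 1_{v\notin B}$.
2. *(Reverse search, if $\kappa\ge1$.)* Start a sample of rate 1 in $H$. Each search expands at most $T$ levels, for its own random budget $T$. If $\mathrm{ht}\le T$, credit the RR set with $\mathrm{ht}\cdot e^{-z}$.
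3. *(Forward propagation, if $\kappa<1$.)*
   - Draw a sample of rate $1/\lambda$ in $H$. Credit each set that has $z<1/2$ with $\lambda e^{-z}$.
   - Let $\rho=\lambda/\kappa$. For each $u\in H$, run a Poisson number of trials with mean $\rho x_u$. A trial computes the set $Y_u$ activated by $u$ in a fresh realization of $H$.
   - In that same realization, run $c(t)$ reverse searches from each $t\in Y_u$. Each has its own random budget $T$ and is abandoned once it finds more than $T$ nodes. If $|R|\le T$ and $z\ge1/2$, credit the RR set with $|R|e^{-z}/(\rho z)$.
4. *(Correction.)* Draw a sample of rate $1/\lambda$ in $G$, stopped at $B$. For each sampled target $t$, also compute $R'=R_H(t)$ in the same realization, and let $z'=\sum_{v\in R'}x_v$. Add $\lambda\Delta_v$ to $g_v$, where
$$\Delta_v=e^{-z}\,\mathbf 1_{v\in R,\ R\cap B=\emptyset}-e^{-z'}\mathbf 1_{v\in R'}.$$

Fix any $H$. In Step 2, an RR set is completed at rate $1/\mathrm{ht}$. In the trials of Step 3, it is completed at rate $\rho z/|R|$, because $t\in Y_u$ exactly when $u\in R_H(t)$. In either case, the credits to $v$ have total mean $\mu_H[e^{-z};v\in R]$. Step 4 has mean $\mu^B[e^{-z};v\in R]-\mu_H[e^{-z};v\in R]$. Therefore
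$$\mathbb E[g\mid H]=\nabla\Phi(x).\tag{11}$$

### 6.2 Time Complexity

By Lemma 8(a), a search in Step 2 expands at most $\sum_{r<n}1/(r+1)=O(\log n)$ nodes in expectation. A light $H$ has $\mu_H[|R|]=\sum_vI_H(v)\le n\lambda$. The two samples of rate $1/\lambda$ thus take $\tilde O(n+\mathrm{cost}(B)/\lambda)$ time.

Step 3 runs at most $\rho k=n/\lambda$ trials in expectation. A trial reveals edges only when they are needed, and stores the outcomes. To reveal the incoming edges of a node, draw them by Lemma 1 and replace the outcomes of edges from $Y_u$ by the stored ones. W.h.p., all live in-degrees are at most $L$. A budgeted search therefore takes $\tilde O(1)$ expected time, and the reverse searches of a trial take $\tilde O(I_H(u))=\tilde O(\lambda)$.

For the propagation itself, we preprocess the outgoing edges of $G-B$ once, and discard sampled edges that leave $H$. Fix $u$, and let $f(w)=\Pr[u\in R(w),\ R(w)\cap B=\emptyset]$. Then $\sum_wf(w)\le I(u\mid B)\le\lambda$. By Lemmas 1 and 6(a), the expected propagation time, averaged over $H$, is
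$$O\Big(\sum_wf(w)+\sum_{v\notin B}\sum_wp(w,v)f(w)\Big).$$

Fix $v\notin B$, and let $f_v(w)$ be the analogue of $f(w)$ in $G-v$. If the event defining $f(w)$ holds, then either it also holds in $G-v$, or $u$ reaches $w$ through $v$. In the latter case $u\in R(v)\subseteq R(w)$. So $f(w)\le f_v(w)+f(v)$.

With probability at least $\gamma p(w,v)$, the edge $(w,v)$ is the only live edge entering $v$. These events are disjoint for different $w$ and independent of $G-v$. Hence $f(v)\ge\gamma\sum_wp(w,v)f_v(w)$. It follows that $\sum_wp(w,v)f(w)\le(1+1/\gamma)f(v)$, so a propagation takes $O(\lambda)$ expected time. This proves the time bound of Lemma 4.

### 6.3 Theoretical Analysis

**Lemma 11.** *Fix a light $H$, and let $J_v=\mu_H[\mathrm{ht}\cdot e^{-z};v\in R]$. The credits to $v$ in Steps 2 and 3 have variance at most*
$$\tilde O(\min\{1,\kappa\})\,J_v+\lambda\,\mu_H[e^{-z};v\in R,\ z<1/2]+O(n^{-10}).$$

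*Proof.* Step 2 has variance $\mu_H[\mathrm{ht}\cdot e^{-2z};v\in R]\le J_v$. The first sample of Step 3 contributes at most the second term. It remains to bound the variance of the trials.

Fix a realization. Write $R_t$ and $z_t$ for the values of $R$ and $z$ at target $t$, and set
$$w_t=\frac{e^{-z_t}}{z_t}\,\mathbf 1_{v\in R_t,\ z_t\ge1/2}\ \le2.$$
The budgets are independent. So the second moment of the credit from one trial at $u$ is at most
$$\rho^{-2}\Big(\sum_{t\in Y_u}c(t)|R_t|w_t^2+\Big(\sum_{t\in Y_u}c(t)w_t\Big)^2\Big).$$
Since $w_t=0$ outside $Y_v$, the last inner sum is at most $2c(Y_v)$, where $c(Y_v)$ is the weight of $Y_v$. Multiply by $\rho x_u$, sum over $u$, and use $\sum_ux_u\mathbf 1_{t\in Y_u}=z_t$. The variance of the trials is then at most
$$\frac2\rho\sum_tc(t)\,\mathbb E\big[(|R_t|+c(Y_v))e^{-z_t};v\in R_t\big].\tag{12}$$
By Lemma 8(c), the terms with $|R_t|$ sum to $\tilde O(\lambda)J_v$.

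For the terms with $c(Y_v)$, order the simple paths from $v$ to $t$ by length, breaking ties in a fixed way. Condition on a path $\pi$ being live. In the remaining edges, $c(Y_v)$ is increasing, and $e^{-z_t}\mathbf 1\{\text{no earlier path is live}\}$ is decreasing. The conditional mean of $c(Y_v)$ is the influence of the nodes of $\pi$, which is at most $\lambda$ times their number. If $\pi$ is the first live path, that number is at most $\mathrm{ht}$. Applying Harris's inequality and summing over $\pi$ gives
$$\mathbb E[c(Y_v)e^{-z_t};v\in R_t]\le\lambda\,\mathbb E[\mathrm{ht}\cdot e^{-z_t};v\in R_t].$$
So (12) is $\tilde O(\lambda/\rho)J_v=\tilde O(\kappa)J_v$. ∎

**Proof of Lemma 4.** Unbiasedness and the time bound were shown above. By (11), the variance of $g_v$ is the mean over $H$ of its conditional variance. Given $H$, the steps are independent.

Suppose that $H$ is light. Then $J_v=\tilde O(\lambda^2)$ by Lemma 8(c), and Step 4 has variance $\lambda\mu[\Delta_v^2]\le\lambda(I(v\mid B)+I_H(v))\le2\lambda^2$. Hence $\mathrm{Var}(g_v)=\tilde O(\lambda^2)$. The number of sets $R'$ that contain $v$ is Poisson with mean at most 1, so w.h.p. $g_v\ge-L\lambda$.

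To prove (3), write $s=s(x)$ and $b_H=\mu_H[b]$. Then $\omega\le b_H$, and Lemma 6(a) gives $\mathbb Eb_H\le s$.

*Steps 2 and 3.* By Lemma 8(c),
$$\sum_{o\in S^o}J_o=\mu_H[\mathrm{ht}\cdot je^{-z}]\le\mu_H[\mathrm{ht};j\ge1]+\tilde O(\lambda)\,b_H.$$
Substituting $n=k\lambda^2/\kappa$ in Lemma 7 gives
$$\mu_H[\mathrm{ht};j\ge1]=\tilde O(\lambda)\big(\kappa^{-1/2}\sqrt{k\lambda b_H}+\kappa^{-1/3}(k\lambda)^{2/3}k^{1/3}\big).$$
The factor $\min\{1,\kappa\}$ in Lemma 11 cancels both powers of $\kappa$. The second term of Lemma 11 sums over $S^o$ to at most $\lambda b_H$. Now average over $H$, using Jensen's inequality, $k\le s$, and $\sqrt{k\lambda s}\le s+(k\lambda)^{2/3}s^{1/3}$. The result is within the bound (3).

*Step 4.* Let $R$ be the complete RR set in $G$, and let $j'=|R'\cap S^o|$. Since $R'\subseteq R$, every term on the right of the following inequality is nonnegative:
$$\sum_{o\in S^o}\Delta_o^2\le\mathbf 1_{R\cap B\ne\emptyset}+b(z,j)\mathbf 1_{R\cap B=\emptyset}+b(z',j')+(\mathbf 1_{j\ge1}-\mathbf 1_{j'\ge1})+(e^{-z'}-e^{-z}).$$
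To check it, note that $|\Delta_o|\le1$ and $j'e^{-z'}\le1+b(z',j')$. The first three terms then suffice if $R$ meets $B$ or if $j\ge2$. Otherwise at most one $\Delta_o$ is nonzero. It is covered by the fourth term if $j'=0$, and by the fifth if $j'=1$.

Integrate against $\mu$ and average over $H$. The first three terms contribute at most $2s$. By Lemma 6(b), applied to $\mathbf 1_{j\ge1}$ and to $1-e^{-z}$, the last two contribute $O(Ls)$. Step 4 thus adds $\tilde O(\lambda s)$, which proves (3). ∎

## 7 EXTENSION TO GENERAL IC MODEL

Section 5 depends on condition (1). Without it, a plain gradient estimate still removes the factor $k$ from the remaining cases of the theorem in [5].

**Theorem 2.** *On every IC network and for $\epsilon\in(0,1)$, a $(1-1/e-\epsilon)$-approximate solution can be found with probability at least $1-1/n$ in $\tilde O(m+(n+\sum_ep(e))/\epsilon^2)$ expected time. Under the hypothesis of [5], this is $\tilde O(m+(1+\theta(m/n))\,n/\epsilon^2)$.*

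*Proof.* Split the incoming edges of each node $v$ into at most $1+2\sum_up(u,v)$ groups, each of total probability at most 1. Redirect each group to its own new node of weight 0. Join these new nodes by a path of probability-1 edges that ends at $v$. Influence is unchanged, and a seed at a new node can be moved to $v$ without loss. The new network has $\bar n=O(n+\sum_ep(e))$ nodes, each with total incoming probability at most 2.

Lemmas 2 and 5 hold with $\bar n$ in place of $n$, and Lemma 3 holds with $\gamma=0$. Estimate $\nabla\Phi$ from a sample of rate $1/\lambda$ stopped at $B$. This estimate is nonnegative and unbiased, has variance at most $\lambda^2$ per coordinate, and takes $\tilde O(\bar n)$ expected time. The bound of Lemma 5 becomes $\tilde O(k\lambda)(1/(\eta N)+\eta)$.

Set $\epsilon_0=\frac14\max\{\epsilon,1/(100k)\}$, $\eta=\epsilon_0/\mathrm{polylog}(n)$ and $N=\tilde O(\epsilon_0^{-2})$. The guarantee follows as in Theorem 1. The final selection takes $\tilde O(\bar n/\epsilon_0+\epsilon_0^{-3})=\tilde O(\bar n/\epsilon_0^2)$ time. Lastly, concavity of $\theta$ gives $\sum_ep(e)\le n\,\theta(m/n)$. ∎

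## 8 ADDITIONAL RELATED WORK

Karimi et al. [8] apply stochastic gradients to a concave relaxation of IM. The concave form $1-e^{-z}$ is the Poisson rounding of Dughmi et al. [4]. Separating a modular part to improve on $1-1/e$ follows work on curvature [16]. Second-order corrections to exponential weights appear in [3]. The principle that a variance bound in terms of excess value gives fast rates comes from statistical learning [19].

Our samplers use random truncation [12] and Karp–Luby weighting [9]. Sadeh et al. [13] bound the variance of a cascade through the number of diffusion steps, and Spaeh et al. [15] prove related tail bounds. The last step of Lemma 11 is of this type. Lemma 8 adapts standard branching process estimates and Hammersley's decay argument [6]. Maximizing over subnetworks in order to control live distances follows Kozma and Nachmias [11]. The new ingredients here are the relation between height and overlap in Lemma 7, the pruning that makes it applicable, and the resulting variance bound (3).

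## 9 CONCLUSION

We presented SLIM, which finds a $(1-1/e-\epsilon)$-approximate seed set on normalized networks, including all WC networks, in $\tilde O(m+n/\epsilon^{5/3})$ expected time for every budget. We do not know whether the exponent $5/3$ is optimal, or whether an exponent below 2 is possible for all IC networks.

## REFERENCES

[1] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. 2014. Maximizing Social Influence in Nearly Optimal Time. In *SODA*.

[2] K. Bringmann and K. Panagiotou. 2017. Efficient Sampling Methods for Discrete Distributions. *Algorithmica* 79.

[3] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. 2007. Improved Second-Order Bounds for Prediction with Expert Advice. *Machine Learning* 66.

[4] S. Dughmi, T. Roughgarden, and Q. Yan. 2011. From Convex Optimization to Randomized Mechanisms: Toward Optimal Combinatorial Auctions. In *STOC*.

[5] Q. Guo, S. Wang, Z. Wei, W. Lin, and J. Tang. 2022. Influence Maximization Revisited: Efficient Sampling with Bound Tightened. *ACM Trans. Database Syst.* doi:10.1145/3533817.

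[6] J. M. Hammersley. 1957. Percolation Processes: Lower Bounds for the Critical Probability. *Ann. Math. Statist.* 28.

[7] T. E. Harris. 1960. A Lower Bound for the Critical Probability in a Certain Percolation Process. *Proc. Cambridge Philos. Soc.* 56.

[8] M. R. Karimi, M. Lucic, H. Hassani, and A. Krause. 2017. Stochastic Submodular Maximization: The Case of Coverage Functions. In *NeurIPS*.

[9] R. M. Karp, M. Luby, and N. Madras. 1989. Monte-Carlo Approximation Algorithms for Enumeration Problems. *J. Algorithms* 10.

[10] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the Spread of Influence through a Social Network. In *SIGKDD*.

[11] G. Kozma and A. Nachmias. 2009. The Alexander–Orbach Conjecture Holds in High Dimensions. *Invent. Math.* 178.

[12] C.-H. Rhee and P. W. Glynn. 2015. Unbiased Estimation with Square Root Convergence for SDE Models. *Oper. Res.* 63.

[13] G. Sadeh, E. Cohen, and H. Kaplan. 2020. Sample Complexity Bounds for Influence Maximization. In *ITCS*.

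[14] S. Seddighin. 2026. Maximizing Social Influence in Almost Linear Time. arXiv:2609.36236.

[15] F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen. 2026. Efficient Algorithms for Influence Maximization in General Models and Observed Cascades. arXiv:2606.22241.

[16] M. Sviridenko, J. Vondrák, and J. Ward. 2017. Optimal Approximation for Submodular and Supermodular Optimization with Bounded Curvature. *Math. Oper. Res.* 42.

[17] Y. Tang, Y. Shi, and X. Xiao. 2015. Influence Maximization in Near-Linear Time: A Martingale Approach. In *SIGMOD*.

[18] Y. Tang, X. Xiao, and Y. Shi. 2014. Influence Maximization: Near-Optimal Time Complexity Meets Practical Efficiency. In *SIGMOD*.

[19] A. B. Tsybakov. 2004. Optimal Aggregation of Classifiers in Statistical Learning. *Ann. Statist.* 32.

[20] Z. Zhang. 2026. Budget-Independent Influence Maximization in Nearly Linear Time. arXiv:2609.23604.
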